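# Teaching a Linear Behavior Cloning Agent Beyond the Harmonic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of teaching a target policy to a Linear Behavior Cloning (LBC) learner with few demonstrations. Bharti, Wright, Singla and Zhu reduced this problem to set cover with sets of size at most $k=|\mathcal A|-1$. Their efficient teacher has the greedy approximation ratio $H_k=\ln k+O(1)$, and the best set cover algorithms we know of save only an additive constant over $H_k$. We give a randomized polynomial-time teacher, "Teach by Sampling and Capping (TSC)", with ratio
$$\ln k-\left(\tfrac12-o(1)\right)\ln\ln\ln k .$$
The guarantee allows arbitrary positive demonstration costs and holds against the linear programming relaxation. The proof applies to every weighted $k$-set cover instance, so it lowers both the approximation ratio and the integrality gap bound for that problem by an unbounded additive term. A known hardness result limits the possible saving to $O(\ln\ln k)$.

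## 1 Motivation

A behavior cloning learner with a linear policy class generalizes from the states it is shown to the states it is not. A teacher who knows the learner's features can therefore convey a whole policy through a small set of states. The smallest size of such a set is the teaching dimension.

Bharti et al. [4, 5] showed that teaching succeeds exactly when the demonstrations cover the extreme rays of a certain cone. Their algorithm TIE finds an optimal teaching set by solving the resulting set cover problem, which is NP-hard. Its polynomial-time version uses the greedy rule. A state covers at most $k=|\mathcal A|-1$ rays, so this version has ratio $H_k=1+\frac12+\dots+\frac1k$, written $\log(|\mathcal A|-1)$ in [4].

One can replace greedy by a better set cover algorithm. The best ratios we know of for large $k$ are about $H_k-0.6402$ for unit costs [10] and $H_k-\Omega((\log k)^2/k)$ for general costs [13]. Both are $\ln k+O(1)$, while hardness is known only at $\ln k-O(\ln\ln k)$ [22]. This leaves a question: **Can an efficient teacher beat the harmonic bound by more than any constant?**

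**Example 1 (Rays over a parabola).** Take three states, five actions and the vectors $\psi_j=(j,j^2,1)$ for $j=1,\dots,6$. Suppose the feature differences at the three states are the $\psi_j$ indexed by $\{1,2,3\}$, $\{4,5,6\}$ and $\{2,3,4,5\}$. All six vectors span extreme rays. Greedy demonstrates the third state first and then needs both of the others. The linear relaxation puts all its weight on the first two states, which form an optimal teaching set. Our teacher lets the relaxation guide most of its choices and uses greedy only to finish.

**Our Contributions:** We answer the question affirmatively. TSC has approximation ratio
$$\ln k-\tfrac12\ln\ln\ln k+3\ln\ln\ln\ln k+O(1) \tag{1}$$
in every feature dimension and for arbitrary positive costs (Theorem 1). Its running time is polynomial even when $k$ is part of the input. The same bound holds for weighted $k$-set cover and its integrality gap (Corollary 1). The improvement is asymptotic: with our constants it takes effect only for astronomically large $k$.

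## 2 Problem Formulation

We use the model of [4] and add demonstration costs.

### 2.1 The Linear Behavior Cloning Learner

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $\phi:\mathcal S\times\mathcal A\to\mathbb Q^d$ is a feature map. A weight $w\in\mathbb R^d$ chooses at state $s$ an action maximizing $\langle w,\phi(s,a)\rangle$, with ties broken arbitrarily. Write $\psi_{sab}=\phi(s,a)-\phi(s,b)$. After receiving a set $D$ of state-action pairs, the learner may use any weight in the version space
$$\mathrm{VS}(D)=\{w:\langle w,\psi_{sab}\rangle>0\ \text{ for all }(s,a)\in D,\ b\ne a\}.$$

### 2.2 The Teacher

The teacher has a target policy $\pi^\dagger:\mathcal S\to\mathcal A$. For $T\subseteq\mathcal S$ let $D_T=\{(s,\pi^\dagger(s)):s\in T\}$.

**Assumption 1 (Realizability).** $\mathrm{VS}(D_{\mathcal S})\neq\emptyset$.

We call $T$ a *teaching set* if $\mathrm{VS}(D_T)=\mathrm{VS}(D_{\mathcal S})$. Demonstrating state $s$ has a rational cost $c_s>0$. The teacher seeks a teaching set of least total cost, and we denote that cost by $\mathrm{OPT}$. With unit costs, $\mathrm{OPT}$ is the teaching dimension.

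## 3 Algorithm and Analysis

All lemmas are proved in the appendix.

### 3.1 Teaching as a Fractional Set Cover Problem

Let $U$ be the set of extreme rays of the cone generated by all vectors $\psi_{s\pi^\dagger(s)b}$ with $b\ne\pi^\dagger(s)$. Let $V_s\subseteq U$ consist of the rays that contain such a vector for the state $s$. Then $|V_s|\le k$.

**Lemma 1 (Bharti et al. [4]).** Under Assumption 1, $T$ is a teaching set if and only if $\bigcup_{s\in T}V_s=U$. The sets $U$ and $V_s$ can be computed in polynomial time.

The linear relaxation has value
$$\Lambda=\min\Big\{\sum_s c_sx_s:\ x\ge0,\ \sum_{s:\,v\in V_s}x_s\ge1\ \text{ for all }v\in U\Big\}\le \mathrm{OPT}. \tag{2}$$

We turn an optimal solution $x^*$ into one that covers each ray exactly once. For each ray $v$, choose numbers $x_{sv}\in[0,x^*_s]$, indexed by the states with $v\in V_s$, that sum to $1$. For a fixed state $s$, let $0=a_0<a_1<a_2<\cdots$ list zero and the distinct positive values of $x_{sv}$. For each $i\ge1$, create a *piece* $P=\{v\in V_s:x_{sv}\ge a_i\}$ with owner $s$, cost $c_P=c_s$ and weight $x_P=a_i-a_{i-1}$. This gives a list of at most $k|\mathcal S|$ nonempty pieces with
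$$\sum_{P\ni v}x_P=1\quad(v\in U),\qquad \sum_Px_Pc_P\le\Lambda,\qquad \sum_Px_P\le|U|. \tag{3}$$

Define the *price* of a ray, the *overlap* of two rays, and the *core* of a piece by
$$y_v=\sum_{P\ni v}x_Pc_P,\qquad \delta_{uv}=\sum_{P\ni u,v}x_P,\qquad P^\circ=\{v\in P:2y_v\ge c_P\}.$$
We have $\delta_{vv}=1$, and some state of cost at most $y_v$ covers $v$. By (3) and Markov's inequality,
$$\sum_vy_v\le k\Lambda,\qquad \sum_{P:\,v\in P^\circ}x_P\ge\tfrac12 . \tag{4}$$
With unit costs, $y_v=1$ and $P^\circ=P$.

The *greedy rule* covers a set of rays by repeatedly taking a state of least cost per newly covered ray. We use its classical guarantee in the following form, where $H_0=0$.

**Lemma 2 (Greedy bound [7, 16]).** Suppose sets $X_i\subseteq V_{s_i}$ and weights $z_i\ge0$ satisfy $\sum_{i:\,v\in X_i}z_i\ge1$ for all $v\in R$. Then the greedy rule covers $R$ at cost at most $\sum_iz_ic_{s_i}H_{|X_i|}$.

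Greedy does not need to know this fractional cover. It will be enough to prove that a cheap one exists.

### 3.2 Teaching by Sampling under a Cap

For an integer $\ell\ge6$ put
$$B=2^\ell,\qquad\theta=\ell^2,\qquad L=8\theta B,\qquad m=48L,\qquad K=L^{10L}.$$
Call $\ell$ *admissible* if $K^{\ell m+1}\le\log_2k$, and fix an admissible $\ell$. Let $p=1/(k|U|)$ and $q=1-p$, and let $N$ be the least integer with $q^N\le B/k$. Since $e^{-2p}\le q\le e^{-p}$, admissibility gives
$$K^{\ell m}\le\tfrac12\ln\tfrac kB\le pN\le\ln\tfrac kB+1,\qquad 2p\le K^{-\ell m-1},\qquad pL\le\tfrac12 . \tag{5}$$

The teacher maintains a set $R$ of remaining rays, initially $U$. To *select* a piece $P$ is to demonstrate its owner and replace $R$ by $R\setminus P$. Each round $t=0,1,\dots,N$ has two steps.

1. **Sample** (skipped in round $0$). Independently draw $P_t$, equal to the piece $P$ with probability $px_P$ and empty with the remaining probability. Select it if it is nonempty.
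2. **Cap.** While some piece satisfies $q^{N-t}\sum_{v\in P\cap R}y_v>Bc_P$, select the first such piece.

Let $R_t$ be the value of $R$ after round $t$. We write $\mathbb E_t$ for expectation conditional on $P_1,\dots,P_t$. A function of these draws is said to be *known at round $t$*.

For the analysis, give each ray a *mass*:
$$\mu_v(0)=q^N,\qquad \mu_v(t+1)=\begin{cases}\mu_v(t)\,\mathbf 1[v\notin P_{t+1}]/q,&v\in R_t,\\ \mu_v(t),&v\notin R_t.\end{cases}$$
Each $\mu_v$ is a nonnegative martingale. A ray in $R_t$ has mass $q^{N-t}$, so a ray in $R_N$ has final mass $1$. A ray removed by sampling gets mass $0$. A ray removed by the cap keeps the mass it had in that round.

Write $Y_t(X)=\sum_{v\in X}y_v\mu_v(t)$. By (4) and the cap step, for all $P$ and $t$,
$$Y_0(U)\le B\Lambda,\qquad Y_t(P\cap R_t)\le Bc_P,\qquad\sum_{v\in P^\circ\cap R_t}\mu_v(t)\le2B. \tag{6}$$

The cap limits both the effect of a single draw and the mass that can accumulate in a piece.

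**Lemma 3 (Effect of the cap).**

(i) For every round $t$ and all real numbers $(a_v)$,
$$\sum_Px_P\Big(\sum_{v\in P\cap R_t}\mu_v(t)a_v\Big)^2\le B\sum_{v\in R_t}\mu_v(t)a_v^2 .$$

(ii) Let $\tau<N$, let $X\subseteq R_\tau$ be known at round $\tau$, and put $M_P(t)=Y_t(P\cap X)/c_P$. For all integers $j\ge1$ and $\tau\le t\le N$,
$$\mathbb E_\tau\big[M_P(t)^j\big]\le j!\,(2B)^{j-1}M_P(\tau).$$

The sampling steps cost about $\Lambda\ln(k/B)$. The usual analysis would charge about $\Lambda\ln B$ for covering $R_N$, which brings the total back to $\Lambda\ln k$. We show that $O(\Lambda)$ suffices.

The idea is to shift fractional weight toward the rare pieces in which unusually many rays have escaped sampling. This works when the rays of a piece escape almost independently, as the next definition makes precise. For a round $\tau$, a threshold $\eta$ and $X\subseteq R_\tau$, let
$$n_u(X)=\sum_{P:\,u\in P^\circ}x_P\sum_{v\in P^\circ\cap X:\ \delta_{uv}>\eta}\mu_v(\tau).$$

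**Definition 1 (Separated set).** A random set $G$ is *separated* if there are a nonrandom round $\tau<N$ and a nonrandom $\eta\in[2p,1)$ such that:

- $G\subseteq R_\tau$, and $G$ is known at round $\tau$;
- $\eta p(N-\tau)\le1/K$;
- in every outcome, $n_u(G)\le1/(8\theta)$ for all $u\in G$.

We assume nothing about the overlaps in the instance. The process produces separated sets by itself.

**Lemma 4 (Separation).** There are separated sets $G_1,\dots,G_\ell$ and a random set $C$ such that $R_N\subseteq G_1\cup\dots\cup G_\ell\cup C$ and $\mathbb E\,Y_N(C)\le\Lambda$.

**Lemma 5 (Separated sets are cheap to cover).** Let $G$ be separated. There are random weights $z_P\ge0$ and a random set $G^-\subseteq G\cap R_N$ such that
$$\sum_{P:\,u\in P^\circ}z_P\ge1\quad\text{for all }u\in(G\cap R_N)\setminus G^-,$$
and
$$\mathbb E\sum_Pz_Pc_P\le\frac{16\Lambda}{\theta},\qquad\mathbb E\sum_{u\in G^-}y_u\le\frac\Lambda\theta .$$

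The algorithm never computes these sets or weights.

### 3.3 The Teaching Algorithm and Analysis

**Algorithm 1: Teach by Sampling and Capping (TSC)**

1. Compute $U$ and the sets $V_s$, as in TIE.
2. Solve (2), and form the pieces and prices.
3. Run rounds $0,\dots,N$ of sampling and capping.
4. Cover $R_N$ by the greedy rule.
5. Return the set $T$ of all states chosen in steps 3 and 4.

**Theorem 1 (Teaching beyond the harmonic bound).** Under Assumption 1, for every admissible $\ell$, TSC always returns a teaching set $T$, and
$$\mathbb E\sum_{s\in T}c_s\le(\ln k-\ell\ln2+20)\,\Lambda. \tag{7}$$
Consequently, for all sufficiently large $k$, a teaching set of cost at most
$$\Big(\ln k-\tfrac12\ln\ln\ln k+3\ln\ln\ln\ln k+O(1)\Big)\Lambda$$
can be found in expected polynomial time. Here $\Lambda\le\mathrm{OPT}$, and the implied constant is absolute.

*Proof.* Every ray is covered in step 3 or step 4, so $T$ is a teaching set by Lemma 1. We bound the three sources of cost.

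*Sampling.* By (3) and (5), the expected cost is at most $Np\Lambda\le(\ln(k/B)+1)\Lambda$.

*Capping.* Suppose the cap selects $P$ and thereby removes the set $X$ from $R$. The masses in $X$ never change again, so $c_P<Y_N(X)/B$. The removed sets are disjoint. Hence the expected cost is at most $\mathbb E\,Y_N(U)/B=Y_0(U)/B\le\Lambda$.

*Greedy.* Take $G_1,\dots,G_\ell,C$ from Lemma 4, and apply Lemma 5 to each $G_j$ to get $z^{(j)}$ and $G_j^-$. Give the set $P^\circ\cap R_N$ weight $\sum_jz^{(j)}_P$. This set has at most $2B$ rays by (6). For each ray $u$ in $(C\cap R_N)\cup\bigcup_jG_j^-$, also give $\{u\}$ weight $1$, using a state of cost at most $y_u$.

These sets form a fractional cover of $R_N$. Moreover $H_{2B}\le1+(\ell+1)\ln2\le\ell$, because $\ell\ge6$. By Lemma 2, the expected greedy cost is at most
$$H_{2B}\cdot\frac{16\ell\Lambda}{\theta}+\frac{\ell\Lambda}{\theta}+\Lambda\le18\Lambda .$$
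Adding the three bounds proves (7).

*Choice of $\ell$.* We have
$$\ln\big(K^{\ell m+1}\big)=(48\ell L+1)\cdot10L\ln L=\Theta(4^\ell\ell^6).$$
For large $k$, the largest admissible $\ell$ therefore satisfies $4^\ell\ell^6=\Theta(\ln\ln k)$. Taking logarithms gives
$$\ell\ln2=\tfrac12\ln\ln\ln k-3\ln\ln\ln\ln k+O(1).$$

*Running time.* There are $O(k|U|\ln k)$ rounds and at most $|U|$ cap selections. All numbers used are rationals of polynomial length. Let $\rho$ be the coefficient of $\Lambda$ in (7). By Markov's inequality, a run costs at most $(\lceil\rho\rceil+1)\Lambda$ with probability at least $1/(\rho+1)$. Since $\Lambda$ is known, we repeat until this happens, which takes $O(\ln k)$ runs in expectation. ∎

The saving cannot be larger than $O(\ln\ln k)$. This follows from known results, and we include the argument for completeness.

**Theorem 2 (from [22] and [4]).** There is a constant $C_0$ such that, for every sufficiently large fixed $k$, approximating the teaching dimension within $\ln k-C_0\ln\ln k$ is NP-hard, even when $d=3$.

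*Proof.* Trevisan [22], building on Feige [9], proved this hardness for unit-cost set cover with sets of size at most $k$. We use the reduction of [4], with a parabola in place of their circle so that the features are integers.

Given nonempty sets $V_s$ of size at most $k$ with union $\{1,\dots,n\}$, create one state per set and actions $0,\dots,k$. Put $\pi^\dagger(s)=0$ and $\phi(s,0)=0$. Let $\phi(s,1),\dots,\phi(s,k)$ run through the vectors $-(j,j^2,1)$ for $j\in V_s$, with repetition if needed.

The weight $(0,0,1)$ realizes $\pi^\dagger$. The functional $(-2j,1,j^2)$ takes the value $(i-j)^2$ at $(i,i^2,1)$, so the $n$ difference vectors span distinct extreme rays. By Lemma 1, the teaching sets are exactly the set covers. ∎

After step 1, TSC and its analysis use only the costs and the bound $|V_s|\le k$. This gives the following.

**Corollary 1 (Weighted $k$-set cover).** For all sufficiently large $k$, the standard relaxation of weighted $k$-set cover has integrality gap at most (1). A cover within this factor of the relaxation can be found in expected polynomial time.

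## 4 Related Work

Goldman and Kearns [12] studied the teaching dimension of finite classes and its connection to set cover. Brown and Niekum [6] used set cover to teach inverse reinforcement learners. The closest work on teaching is that of Bharti et al. [4], to whom the LBC model, Lemma 1 and the hardness reduction are due. Their later paper [5] has the same logarithmic guarantee. We keep their geometric step and replace the covering step.

For $k$-set cover, the bound $H_k$ is due to Johnson, Lovász and Chvátal [14, 16, 7]. With unit costs, the saving over $H_k$ was raised to $1/2$ in [8], and for large $k$ to about $0.5902$ in [2] and $0.6402$ in [10]. With general costs, Gupta, Lee and Li [13] save $\Omega((\log k)^2/k)$ and ask where the truth lies between $H_k$ and Trevisan's bound. Slavík's ratio $\ln n-\ln\ln n+O(1)$ [21] is in terms of the universe size $n$, which can be arbitrarily large compared with $k$.

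Berger and Holzman [3] recently determined the unit-cost integrality gap for $k=3$. For general $k$ they record the upper bound $H_k-1/6$ of Fujito and Okumura, and the lower bound $\ln k-12\ln\ln k$ of [17] for large $k$. Our bound differs from all these upper bounds in $k$ in that its saving tends to infinity.

Several of our tools are classical. Sampling from a fractional solution is randomized rounding [18]. That small overlaps permit economical covers is the principle behind the Rödl nibble [19], its fractional form [15], and its extension to growing set sizes [1]. Those results take small overlaps as a hypothesis, whereas Lemma 4 extracts what we need from an arbitrary instance. The weights in Lemma 5 are truncated partition functions of the hard-core model, and arguing through a random independent set is familiar from Shearer's work [20]. The proof of Lemma 3(ii) is the standard energy inequality for increasing processes (see [11]).

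## 5 Conclusion

We gave a randomized polynomial-time teacher for LBC learners whose ratio lies below $\ln(|\mathcal A|-1)$ by an unbounded amount. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best achievable saving is between $(\frac12-o(1))\ln\ln\ln k$ and $O(\ln\ln k)$. We have not determined its order, and we have not derandomized the algorithm. For action spaces of practical size the earlier guarantees remain the better ones, so we report no experiments.

## References

[1] N. Alon, B. Bollobás, J. H. Kim, V. H. Vu. Economical covers with geometric applications. *Proc. London Math. Soc.* 86, 2003.

[2] S. Athanassopoulos, I. Caragiannis, C. Kaklamanis. Analysis of approximation algorithms for $k$-set cover using factor-revealing linear programs. *Theory Comput. Syst.* 45, 2009.

[3] E. Berger, R. Holzman. A sharp bound on the integrality gap in the 3-set cover problem. arXiv:2606.16921, 2026.

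[4] S. K. Bharti, S. Wright, A. Singla, X. Zhu. Optimally teaching a linear behavior cloning agent. arXiv:2311.15399, 2023.

[5] S. Bharti, S. Wright, A. Singla, X. Zhu. On the complexity of teaching a family of linear behavior cloning learners. *NeurIPS*, 2024.

[6] D. S. Brown, S. Niekum. Machine teaching for inverse reinforcement learning: Algorithms and applications. *AAAI*, 2019.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4, 1979.

[8] R. Duh, M. Fürer. Approximation of $k$-set cover by semi-local optimization. *STOC*, 1997.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.

[10] M. Fürer, H. Yu. Packing-based approximation algorithm for the $k$-set cover problem. *ISAAC*, 2011. arXiv:1109.3418.

[11] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[12] S. A. Goldman, M. J. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.* 50, 1995.

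[13] A. Gupta, E. Lee, J. Li. A local search-based approach for set covering. *SOSA*, 2023. arXiv:2211.04444.

[14] D. S. Johnson. Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.* 9, 1974.

[15] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Struct. Algorithms* 8, 1996.

[16] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.

[17] C. G. T. de A. Moreira, Y. Kohayakawa. Bounds for optimal coverings. *Discrete Appl. Math.* 141, 2004.

[18] P. Raghavan, C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

[19] V. Rödl. On a packing and covering problem. *European J. Combin.* 6, 1985.

[20] J. B. Shearer. On the independence number of sparse graphs. *Random Struct. Algorithms* 7, 1995.

[21] P. Slavík. A tight analysis of the greedy algorithm for set cover. *J. Algorithms* 25, 1997.

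[22] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

## 6 Appendix

### 6.1 Covering extreme rays

**Proof of Lemma 1.** Fix $w^\dagger\in\mathrm{VS}(D_{\mathcal S})$. It is positive on every difference vector, so the cone is pointed. The cone is therefore generated by its extreme rays, and each of these contains a difference vector.

If $T$ covers $U$, every difference vector is a nonzero nonnegative combination of demonstrated ones. The two version spaces then agree.

If $T$ misses an extreme ray, a difference vector $\psi$ on that ray lies outside the cone of the demonstrated vectors. By Farkas' lemma, some $w$ is nonnegative on the demonstrated vectors and negative on $\psi$. For small $\varepsilon>0$, the weight $w+\varepsilon w^\dagger$ lies in $\mathrm{VS}(D_T)\setminus\mathrm{VS}(D_{\mathcal S})$.

To compute $U$, keep one difference vector in each direction. Then test by linear programming whether it lies in the cone of the others. ∎

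**Proof of Lemma 2.** Divide the cost of each greedy choice equally among the rays it newly covers. While $j\ge1$ rays of $X_i\cap R$ are uncovered, the state $s_i$ is available at cost at most $c_{s_i}/j$ per ray. So the rays of $X_i\cap R$ are charged at most $c_{s_i}H_{|X_i|}$ in total. Multiply by $z_i$ and sum over $i$. Every charge is counted with weight at least $1$. ∎

### 6.2 Consequences of the cap

**Proof of Lemma 3.** (i) By Cauchy–Schwarz and (6),
$$\Big(\sum_{v\in P\cap R_t}\mu_v(t)a_v\Big)^2\le Bc_P\sum_{v\in P\cap R_t}\frac{\mu_v(t)a_v^2}{y_v}.$$
Multiply by $x_P$, sum over $P$, and use $\sum_{P\ni v}x_Pc_P=y_v$.

(ii) The process $M_P(t)$, $t\ge\tau$, is a nonnegative martingale. By Jensen's inequality it suffices to treat $t=N$.

For $v\in P\cap X$, let $\sigma_v$ be the round in which $v$ leaves $R$, with $\sigma_v=N$ if $v\in R_N$. For $\tau<t\le N$ put
$$A_t=\frac1{c_P}\sum_{v\in P\cap X:\ \sigma_v=t}y_v\mu_v(t).$$
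Then $A_t$ is known at round $t$. Since $\mu_v(\sigma_v)=\mu_v(N)$, we have $M_P(N)=\sum_tA_t$. Also $\sigma_v\ge t$ if and only if $v\in R_{t-1}$. The martingale property and (6) give
$$\mathbb E_t\sum_{t'\ge t}A_{t'}=\frac{Y_t(P\cap X\cap R_{t-1})}{c_P}\le\frac{Y_{t-1}(P\cap R_{t-1})}{q\,c_P}\le2B. \tag{8}$$

Now
$$M_P(N)^j\le j!\sum_{t_1\le\dots\le t_j}A_{t_1}\cdots A_{t_j}.$$
For $j\ge2$, condition on round $t_{j-1}$ and use (8) to replace the sum over $t_j$ by $2B$. After $j-1$ such steps, what remains is $\mathbb E_\tau\sum_tA_t=M_P(\tau)$. ∎

### 6.3 Finding separated sets

**Proof of Lemma 4.** For $1\le i\le\ell m$ define a window of rounds
$$W_i=\{t\in\mathbb Z:K^{i-1}<p(N-t)\le K^i\}.$$
By (5), $W_i\subseteq\{0,\dots,N-1\}$. Since $1/p$ is an integer, $|W_i|=(K^i-K^{i-1})/p\ge K^i/(2p)$. Windows with larger indices come earlier.

We work in stages $j=1,\dots,\ell$. Stage $j$ uses the $m$ indices
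$$I_j=\{(\ell-j)m+1,\dots,(\ell-j+1)m\}.$$
Start with $\tau_0=0$ and $C_0=R_0$. Stage $j$ will produce a nonrandom round $\tau_j\in\bigcup_{i\in I_j}W_i$, so that $\tau_j\ge\tau_{j-1}$. It will also produce a partition
$$C_{j-1}\cap R_{\tau_j}=G_j\cup C_j,$$
known at round $\tau_j$, in which $G_j$ is separated and
$$\mathbb E\,Y_N(C_j)\le\tfrac12\,\mathbb E\,Y_N(C_{j-1}). \tag{9}$$
The lemma then follows with $C=C_\ell$, because $\mathbb E\,Y_N(C_0)\le B\Lambda=2^\ell\Lambda$.

Fix a stage $j$. Write $X=C_{j-1}$ and $\bar Y=\mathbb E\,Y_N(X)=\mathbb E\,Y_{\tau_{j-1}}(X)$. For an ordered pair of rays $(u,v)$, possibly equal, and for $t\ge\tau_{j-1}$, set
$$\begin{aligned}
\omega_{uv}&=y_u\sum_{P:\,u,v\in P^\circ}x_P,\\
f_{uv}(t)&=\omega_{uv}\,\mathbb E\big[\mathbf 1[u,v\in X\cap R_t]\,\mu_u(t)\mu_v(t)\big],\\
F_{uv}&=\omega_{uv}\,\mathbb E\big[\mathbf 1[u,v\in X]\,\mu_u(N)\mu_v(N)\big].
\end{aligned}$$

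*Step 1: the total over all pairs is bounded.* Let $M_P(t)=Y_t(P\cap X)/c_P$. By the definition of the core, $\sum_{v\in P^\circ\cap X}\mu_v(N)\le2M_P(N)$. Lemma 3(ii) for the second moment, together with (3), gives
$$\sum_{u,v}F_{uv}\le2\sum_Px_Pc_P\,\mathbb E\big[M_P(N)^2\big]\le8B\sum_Px_Pc_P\,\mathbb E\,M_P(\tau_{j-1})=8B\bar Y. \tag{10}$$

*Step 2: overlapping pairs gain mass.* Suppose $\delta_{uv}\ge2p$. If $u,v\in R_t$, the next draw misses both with probability $1-2p+p\delta_{uv}$. In conditional expectation, $\mu_u\mu_v$ is then multiplied by
$$\frac{1-2p+p\delta_{uv}}{q^2}=1+\frac{p(\delta_{uv}-p)}{q^2}\ge1+\frac{p\delta_{uv}}2 .$$
Otherwise at least one factor stays constant, so the conditional expectation of the product is unchanged. Thus $\mu_u\mu_v$ is a submartingale. Since $X$ is known at round $\tau_{j-1}$, we obtain
$$f_{uv}(t)\le F_{uv},\qquad\sum_{t=\tau_{j-1}}^{N-1}f_{uv}(t)\le\frac{2F_{uv}}{p\,\delta_{uv}} . \tag{11}$$
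The second inequality comes from summing the expected increments.

*Step 3: choosing the round.* A number belongs to at most two of the intervals $(K^{-i-1},K^{1-i}]$. By (10), some $i\in I_j$ satisfies
$$\sum_{u,v:\ K^{-i-1}<\delta_{uv}\le K^{1-i}}F_{uv}\le\frac{16B\bar Y}m .$$
Put $\eta=K^{-i-1}$. By (5), $\eta\ge2p$, so (11) applies to every pair with $\delta_{uv}>\eta$.

Averaging the second inequality of (11) over $W_i$, we find a round $\tau_j\in W_i$ with
$$\sum_{u,v:\ \delta_{uv}>K^{1-i}}f_{uv}(\tau_j)\le\frac{2p}{K^i}\cdot\frac{16B\bar Y}{pK^{1-i}}=\frac{32B\bar Y}K\le\frac{8B\bar Y}m .$$
Both $i$ and $\tau_j$ are chosen from expectations, so they are nonrandom. Also $\eta p(N-\tau_j)\le1/K$.

*Step 4: splitting.* Let $X'=X\cap R_{\tau_j}$, and define $n_u$ using $\tau_j$ and $\eta$. The last two displays and the first inequality of (11) give
$$\mathbb E\sum_{u\in X'}y_u\mu_u(\tau_j)\,n_u(X')=\sum_{u,v:\ \delta_{uv}>\eta}f_{uv}(\tau_j)\le\frac{24B\bar Y}m=\frac{\bar Y}{16\theta}.$$
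Set $C_j=\{u\in X':n_u(X')>1/(8\theta)\}$ and $G_j=X'\setminus C_j$. Then $\mathbb E\,Y_N(C_j)=\mathbb E\,Y_{\tau_j}(C_j)\le\bar Y/2$, which is (9). For $u\in G_j$ we have $n_u(G_j)\le n_u(X')\le1/(8\theta)$, so $G_j$ is separated. ∎

### 6.4 Covering a separated set

Write $\mu_J(t)=\prod_{v\in J}\mu_v(t)$, with $\mu_\emptyset(t)=1$. When the overlaps within $J$ are small, this product is nearly a martingale.

**Lemma 6 (Small drift).** Let $\eta\ge p$ and $|J|\le L$, and suppose $\delta_{uv}\le\eta$ for all distinct $u,v\in J$. Then
$$\big|\mathbb E_t\,\mu_J(t+1)-\mu_J(t)\big|\le L^2p\eta\,\mu_J(t).$$

*Proof.* Let $j=|J\cap R_t|$, and let $\alpha$ be the probability that $P_{t+1}$ misses $J\cap R_t$. Then $\mathbb E_t\,\mu_J(t+1)=\alpha q^{-j}\mu_J(t)$. By the Bonferroni inequalities and $p\le\eta$, both $\alpha$ and $q^j$ lie in the interval
$$\Big[1-pj,\ 1-pj+\tbinom j2p\eta\Big].$$
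Finally $q^j\ge1-pL\ge\frac12$ by (5). ∎

**Proof of Lemma 5.** Let $\tau$ and $\eta$ be as in Definition 1. Let $\mathcal J_P$ be the family of sets $J\subseteq P^\circ\cap G$ such that $|J|\le L$ and $\delta_{uv}\le\eta$ for all distinct $u,v\in J$. It contains $\emptyset$, is closed under taking subsets, and is known at round $\tau$. For $u\in P^\circ\cap G$ let
$$\mathcal J_{P,u}=\{J:u\notin J,\ J\cup\{u\}\in\mathcal J_P\}\subseteq\mathcal J_P.$$

For $t\ge\tau$ and $u\in G$ define
$$\Phi_P(t)=\sum_{J\in\mathcal J_P}\theta^{|J|}\mu_J(t),\qquad
Z_u(t)=\sum_{P:\,u\in P^\circ}\frac{x_P}{\Phi_P(\tau)}\sum_{J\in\mathcal J_{P,u}}\theta^{|J|}\mu_J(t).$$
We have $\Phi_P(t)\ge1$. Closure under subsets gives, for every ray $v$,
$$\sum_{J\in\mathcal J_P:\ v\in J}\theta^{|J|}\mu_J(t)\le\theta\mu_v(t)\,\Phi_P(t). \tag{12}$$
The weights and the exceptional set are
$$z_P=\frac{8x_P}{\theta}\cdot\frac{\Phi_P(N)}{\Phi_P(\tau)},\qquad G^-=\{u\in G\cap R_N:Z_u(N)<\tfrac18\}.$$

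*Step 1: coverage.* If $u\in G\cap R_N$, then $\mu_u(N)=1$. Keeping only the terms of $\Phi_P(N)$ that contain $u$ gives $\sum_{P:\,u\in P^\circ}z_P\ge8Z_u(N)$. This is at least $1$ unless $u\in G^-$.

*Step 2: cost.* By Lemma 6 and Definition 1,
$$\mathbb E_\tau\Phi_P(N)\le(1+L^2p\eta)^{N-\tau}\,\Phi_P(\tau)\le e^{L^2/K}\Phi_P(\tau)\le2\Phi_P(\tau).$$
Hence $\mathbb E\sum_Pz_Pc_P\le16\Lambda/\theta$.

It remains to bound the price of $G^-$. We show that $Z_u$ starts at $\frac14$ or more and then moves very little.

*Step 3: the initial value.* Fix the history up to round $\tau$ and a ray $u\in P^\circ\cap G$. Choose $J\in\mathcal J_P$ with probability $\theta^{|J|}\mu_J(\tau)/\Phi_P(\tau)$. By (12), $\Pr[v\in J]\le\theta\mu_v(\tau)$. By (6), the mean of $|J|$ is at most $2\theta B=L/4$, so $\Pr[|J|=L]\le\frac14$.

The set $J$ belongs to $\mathcal J_{P,u}$ unless $|J|=L$ or $J$ contains some $v$ with $\delta_{uv}>\eta$. The second case includes $v=u$. Therefore
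$$\Pr[J\in\mathcal J_{P,u}]\ge\tfrac34-\theta\sum_{v\in P^\circ\cap G:\ \delta_{uv}>\eta}\mu_v(\tau).$$
Multiply by $x_P$ and sum over the pieces with $u\in P^\circ$. By (4) and separation,
$$Z_u(\tau)\ge\tfrac38-\theta\,n_u(G)\ge\tfrac14 . \tag{13}$$

*Step 4: one round.* Fix $u\in G$ and $\tau\le t<N$. Put
$$e_u(t)=Z_u(t)-Z_u(\tau),\qquad\Delta=Z_u(t+1)-Z_u(t),\qquad Q_u(t)=\sum_{P:\,u\in P^\circ}x_P\Phi_P(t)^2 .$$
Since $\Phi_P\ge1$, both $Z_u(t)$ and $Z_u(\tau)$ lie between $0$ and $\sum_{P:\,u\in P^\circ}x_P\Phi_P(t)$. By Cauchy–Schwarz,
$$Z_u(t)\le Q_u(t)^{1/2},\qquad|e_u(t)|\le Q_u(t)^{1/2}. \tag{14}$$

The product $\mu_uZ_u$ is a nonnegative combination of products $\mu_{J\cup\{u\}}$ to which Lemma 6 applies, with coefficients known at round $\tau$. As $\mu_u$ is a martingale,
$$\big|\mathbb E_t[\mu_u(t+1)\Delta]\big|\le L^2p\eta\,\mu_u(t)Z_u(t). \tag{15}$$

Next we bound $\Delta$ from both sides. Each term of $Z_u$ grows by a factor of at most $q^{-L}\le1+2pL$. A term can decrease only if its set $J$ meets $P_{t+1}\cap R_t$. Define
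$$a_v=\begin{cases}\theta\displaystyle\sum_{P:\,u,v\in P^\circ}x_P\Phi_P(t),&\delta_{uv}\le\eta,\\[2mm] 0,&\delta_{uv}>\eta.\end{cases}$$
No term of $Z_u$ contains a ray $v$ with $\delta_{uv}>\eta$. So by (12), the terms of $Z_u(t)$ that contain $v$ sum to at most $\mu_v(t)a_v$. It follows that
$$-\sum_{v\in P_{t+1}\cap R_t}\mu_v(t)a_v\le\Delta\le2pL\,Z_u(t).$$

Cauchy–Schwarz gives $a_v^2\le\theta^2\eta\sum_{P:\,u,v\in P^\circ}x_P\Phi_P(t)^2$. With (6), this yields
$$\sum_{v\in R_t}\mu_v(t)a_v^2\le2B\theta^2\eta\,Q_u(t).$$
Now apply Lemma 3(i) and (14), and use $2p\le\eta$ and $L=8\theta B$:
$$\mathbb E_t[\Delta^2]\le\big(4p^2L^2+2pB^2\theta^2\eta\big)Q_u(t)\le3L^2p\eta\,Q_u(t). \tag{16}$$

Expand $e_u(t+1)^2=(e_u(t)+\Delta)^2$. Bound the cross term by (14) and (15). Bound the last term by (16) and $\mu_u(t+1)\le2\mu_u(t)$. The result is
$$\mathbb E_t\big[\mu_u(t+1)e_u(t+1)^2\big]\le\mu_u(t)e_u(t)^2+8L^2p\eta\,\mu_u(t)Q_u(t). \tag{17}$$

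*Step 5: summing over rays and rounds.* Let $M_P(t)=Y_t(P\cap G)/c_P$. The mass of $P^\circ\cap G$ is at most $2M_P(t)$, so
$$\Phi_P(t)\le\sum_{j=0}^L\big(2\theta M_P(t)\big)^j\le\big(1+2\theta M_P(t)\big)^L.$$
Consequently
$$\sum_{u\in G}y_u\mu_u(t)Q_u(t)\le\sum_Px_Pc_P\,M_P(t)\,\Phi_P(t)^2\le\sum_Px_Pc_P\big(1+2\theta M_P(t)\big)^{3L}.$$

By Lemma 3(ii) and $M_P(\tau)\le B$, we have $\big(\mathbb E[M_P(t)^{3L}]\big)^{1/(3L)}\le6LB$. Since $1+12\theta LB=1+\frac32L^2\le L^3$, Minkowski's inequality gives
$$\mathbb E\sum_{u\in G}y_u\mu_u(t)Q_u(t)\le L^{9L}\Lambda .$$

Multiply (17) by $y_u$, sum over $u\in G$ and $t=\tau,\dots,N-1$, and take expectations. Since $e_u(\tau)=0$ and $\eta p(N-\tau)\le1/K=L^{-10L}$,
$$\mathbb E\sum_{u\in G}y_u\mu_u(N)e_u(N)^2\le8L^{2-L}\Lambda .$$
Every $u\in G^-$ has $\mu_u(N)=1$ and, by (13), $|e_u(N)|>\frac18$. Therefore
$$\mathbb E\sum_{u\in G^-}y_u\le512\,L^{2-L}\Lambda\le\frac\Lambda\theta . \qquad ∎$$
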